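# A SHORT PROOF OF THE CONSISTENCY OF SCAD UNDER TWO-STAGE SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xu, Chen and Mantel stated that the survey-weighted SCAD estimator is consistent in estimation and in variable selection. Their setting is a canonical generalized linear model of fixed dimension with bounded variance function, sampled in two stages with bounded clusters and a fixed first-stage fraction. We give a short, self-contained proof. A single variance inequality controls both the score and one matrix with bounded summands, and that matrix bounds the sample Hessian from below on a whole ball. The proof needs no convergence of the Hessian and no preliminary estimator. It uses their moment and eigenvalue conditions, but not their third condition. It gives the rate $n^{-1/2}$ whenever $\lambda\to0$ and $n^{1/2}\lambda\to\infty$.

KEY WORDS: Cluster Sampling, Oracle Property, Penalized Likelihood, SCAD, Selection Consistency, Truncation.

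## RÉSUMÉ

Xu, Chen et Mantel ont énoncé la convergence, en estimation et en sélection, de l'estimateur SCAD pondéré. Leur cadre est un modèle linéaire généralisé canonique, de dimension fixe et à fonction de variance bornée, sous un plan à deux degrés avec grappes bornées et fraction primaire fixe. Nous en donnons une preuve courte et autonome. Une seule inégalité de variance contrôle le score et une matrice qui minore la hessienne sur toute une boule. La preuve utilise leurs conditions de moments et de valeurs propres, mais non leur troisième condition. Elle donne la vitesse $n^{-1/2}$ dès que $\lambda\to0$ et $n^{1/2}\lambda\to\infty$.

MOTS-CLÉS : Échantillonnage par grappes; propriété d'oracle; SCAD; sélection convergente; troncature; vraisemblance pénalisée.

## 1. INTRODUCTION

Choosing covariates is a routine part of fitting a regression model to survey data. The smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001) makes this choice while estimating the coefficients. Its original theory assumes independent observations, which a cluster sample from a finite population does not supply. Xu, Chen and Mantel (undated; hereafter XCM) stated a consistency theorem for a weighted version under a two-stage design. Their paper prints no proof, but indicates that the theorem rests on a design-based law of large numbers extending that of Chen and Rao (2007). The subject was pursued in Xu (2012) and Xu, Chen and Mantel (2013), whose proofs we have not examined.

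Two routes to such theorems are well established. Fan and Li (2001) expand the likelihood on a shrinking ball to obtain the rate, and expand the score uniformly to obtain sparsity. Dumitrescu, Qian and Rao (2021) follow this route for longitudinal surveys, taking uniform convergence of the relevant sample matrices as an assumption. The second route first analyzes the estimator fitted to the true model, and then checks that it solves the penalized problem (Kim, Choi and Oh 2008; Fan and Lv 2011; Fan, Xue and Zou 2014). The final check is short, but the analysis preceding it is still needed. On either route the main task is to control the sample Hessian at random points near the true parameter. The conditions of XCM concern only the census Hessian, and do not give its summands a bounded second moment.

In this article, we avoid approximating the Hessian. Each unit contributes a positive semidefinite term, so units with large covariates can be discarded from a lower bound. For the remaining units the variance function exceeds a positive constant. What is left is one matrix, free of the parameter and with bounded summands, and Chebyshev's inequality handles it. A single maximization then gives existence, the rate and sparsity.

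The devices have precedents. Truncation is used to obtain curvature in generalized linear models by Negahban et al. (2012) and Loh and Wainwright (2015), together with empirical process bounds. Gauss and Nagler (2024) bound the Hessians by one envelope matrix and apply matrix concentration. Comparing the score with the slope of the penalty is the idea of Fan and Li (2001). Our contribution is to combine these so that the survey theorem follows from one elementary variance calculation.

Section 2 fixes the model and the criterion. Section 3 gives the design and the results, Section 4 contains all the proofs, and Section 5 concludes.

## 2. THE MODEL AND THE SAMPLE-BASED CRITERION

### 2.1 Super-population model

The finite population has units $t=1,\dots,N$, with responses $y_t$ and covariates $\mathbf x_t\in\mathbb R^p$. We condition on the covariates throughout. The responses are then independent, with densities

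$$f(y;\theta_t)=c(y)\exp\{\theta_ty-b(\theta_t)\},\qquad \theta_t=\mathbf x_t^T\beta_0 . \tag{1}$$

The natural parameter ranges over $\mathbb R$, so the likelihood is defined for every $\beta\in\mathbb R^p$. The function $b$ is smooth, and $y_t$ has mean $b'(\theta_t)$ and variance $b''(\theta_t)$.

The dimension $p$ and the vector $\beta_0=(\beta_{01},\beta_{02})$ are fixed. The $s$ entries of $\beta_{01}$ are non-zero, and $\beta_{02}=0$. We write $\|\cdot\|$ for the Euclidean norm (Frobenius for matrices), $\mathbf I$ for the identity matrix, and $\preceq$ for the positive semidefinite order.

### 2.2 The weighted likelihood and the SCAD penalty

Let $\pi_t$ be the inclusion probability of unit $t$. Put $Z_t=1/\pi_t$ if the unit is sampled, and $Z_t=0$ otherwise. The criterion of XCM is

$$Q_n(\beta)=N\Big\{\ell(\beta)-\sum_{j=1}^p\phi_\lambda(|\beta_j|)\Big\},\qquad \ell(\beta)=\frac1N\sum_{t=1}^NZ_t\log f(y_t;\mathbf x_t^T\beta). \tag{2}$$

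The SCAD penalty has $\phi_\lambda(0)=0$ and $\phi_\lambda'(z)=\min\{\lambda,(a\lambda-z)_+/(a-1)\}$ for $z>0$, with $a>2$ fixed. We use only that it is continuous and non-negative, and that

$$\phi_\lambda(z)=\lambda z\quad(0\le z\le\lambda),\qquad \phi_\lambda(z)=(a+1)\lambda^2/2\quad(z\ge a\lambda). \tag{3}$$

The score at $\beta_0$ and the negative Hessian are

$$S=\nabla\ell(\beta_0)=\frac1N\sum_tZ_t\{y_t-b'(\theta_t)\}\mathbf x_t,\qquad J(\beta)=\frac1N\sum_tZ_t\,b''(\mathbf x_t^T\beta)\,\mathbf x_t\mathbf x_t^T .$$

Since $J(\beta)\succeq0$, the function $\ell$ is concave.

## 3. ASYMPTOTIC PROPERTIES OF $\hat\beta_n$

### 3.1 The two-stage design

The population is divided into $H$ clusters of sizes $N_h<L$. A simple random sample of $n_1=\gamma H$ clusters is drawn without replacement. Independently within each selected cluster, a simple random sample of $n_2$ units is drawn. The sample size is $n=n_1n_2\le N$, and $\pi_t=\gamma n_2/N_h$ in cluster $h$.

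We consider a sequence of such populations indexed by $r$, with $H\to\infty$ and with $L$ and $\gamma\in(0,1)$ fixed. Let $E_d$ denote expectation over the design, given the population and its clusters. The symbols $E$ and $P$ refer to the model and design jointly. With $W=L/\gamma$, we have

$$E_dZ_t=1,\qquad 0\le Z_t\le W .$$

Beyond these two facts, the design enters the proof only through the following inequality.

**Lemma 1.** *Under this design, let $v_1,\dots,v_N$ be elements of a Euclidean space that are determined by the finite population. Then*

$$E_d\Big\|\sum_t(Z_t-1)v_t\Big\|^2\le LW\sum_t\|v_t\|^2 .$$

### 3.2 Consistency in estimation and selection

Let $H_N(\beta)=\sum_tb''(\mathbf x_t^T\beta)\mathbf x_t\mathbf x_t^T$. We assume the first two conditions of XCM.

**C1.** For some constants $\eta,M_1>0$, we have $N^{-1}\sum_t|x_{tj}|^{2+\eta}\le M_1$ for $j=1,\dots,p$.

**C2.** For some constants $B,M_2>0$, we have $b''\le B$, and $N^{-1}H_N(\beta_0)\succeq M_2\mathbf I$ for all large $r$.

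Their condition C3 asks that $H_N(\beta)\succeq(1-\varepsilon)H_N(\beta_0)$ for $\beta$ near $\beta_0$. We do not use it.

**Theorem 1.** *Assume the model of Section 2.1, the design of Section 3.1, and C1–C2. Let $\lambda\to0$ and $n^{1/2}\lambda\to\infty$ as $r\to\infty$. Then there is a sequence $\hat\beta_n=(\hat\beta_{n1},\hat\beta_{n2})$, which is a local maximizer of $Q_n$ with probability tending to one, such that*

$$\|\hat\beta_n-\beta_0\|=O_p(n^{-1/2})\qquad\text{and}\qquad P(\hat\beta_{n2}=0)\to1 .$$

**Remark 1.** This contains Theorem 1 of XCM. That theorem also assumes C3 and $n^{1/2-\delta}\lambda\to\infty$ for some $\delta>0$, and gives the slower rate $n^{-1/2+\delta}$. In both statements, existence must be understood with probability tending to one. For example, in an intercept-only logistic model all sampled responses equal 1 with positive probability, and $Q_n$ is then strictly increasing for small $\lambda$.

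**Corollary 1.** *Under the assumptions of Theorem 1, with probability tending to one, $\hat\beta_n$ is the unique global maximizer of $Q_n$, and $\hat\beta_{n1}$ is the unique maximizer of the true-model likelihood $\ell(\cdot,0)$.*

**Remark 2.** The second assertion is the corollary stated by XCM. For global optimality with independent data, see Fan and Lv (2011) and Kwon and Kim (2012).

## 4. PROOFS

### 4.1 Proof of Lemma 1

If $t$ and $t'$ lie in different clusters, then

$$E_dZ_tZ_{t'}=\frac{n_1(n_1-1)}{\gamma^2H(H-1)}=\frac{n_1-1}{n_1-\gamma}=:q\in[0,1].$$

If they lie in the same cluster, including the case $t=t'$, then $0\le E_dZ_tZ_{t'}\le W$. Since $W\ge1$, this gives $|E_dZ_tZ_{t'}-q|\le W$. Therefore

$$
\begin{aligned}
E_d\Big\|\sum_tZ_tv_t\Big\|^2
&=q\Big\|\sum_tv_t\Big\|^2+\sum_h\sum_{t,t'\in h}(E_dZ_tZ_{t'}-q)\langle v_t,v_{t'}\rangle\\
&\le\Big\|\sum_tv_t\Big\|^2+W\sum_h\Big(\sum_{t\in h}\|v_t\|\Big)^2
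\le\Big\|\sum_tv_t\Big\|^2+LW\sum_t\|v_t\|^2 ,
\end{aligned}
\tag{4}
$$

where the last step is the Cauchy–Schwarz inequality within clusters. Subtracting the squared norm of the mean $\sum_tv_t$ proves the lemma. ∎

### 4.2 Proof of Theorem 1

By C1, there is a constant $M$ that bounds both $N^{-1}\sum_t\|\mathbf x_t\|^2$ and $N^{-1}\sum_t\|\mathbf x_t\|^{2+\eta}$. Let $\rho$ be the smallest of the numbers $1$ and $|\beta_{0j}|/2$, $j\le s$, and put $\mathcal B=\{\beta:\|\beta-\beta_0\|\le\rho\}$. Take $r$ so large that C2 applies and $a\lambda<\rho$.

**Step 1: the score.** Apply (4) to $v_t=\{y_t-b'(\theta_t)\}\mathbf x_t$. Under the model these vectors are independent and centred, so

$$E\Big\|\sum_tv_t\Big\|^2=\sum_tE\|v_t\|^2=\sum_tb''(\theta_t)\|\mathbf x_t\|^2\le NBM .$$

Hence

$$E\|S\|^2\le(1+LW)BM/N . \tag{5}$$

**Step 2: the curvature.** Put $\tau=M_2/(4B)$, and choose $K$ so that $MK^{-\eta}=2\tau$. Define

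$$G=\frac1N\sum_{\|\mathbf x_t\|\le K}\mathbf x_t\mathbf x_t^T,\qquad \hat G=\frac1N\sum_{\|\mathbf x_t\|\le K}Z_t\,\mathbf x_t\mathbf x_t^T .$$

By C2, $N^{-1}\sum_t\mathbf x_t\mathbf x_t^T\succeq4\tau\mathbf I$. The units with $\|\mathbf x_t\|>K$ contribute a matrix of trace at most $MK^{-\eta}=2\tau$, so $G\succeq2\tau\mathbf I$. Lemma 1 gives $E\|\hat G-G\|^2\le LWK^4/N$. By Chebyshev's inequality, the event $A=\{\hat G\succeq\tau\mathbf I\}$ therefore satisfies

$$P(A^c)\le P(\|\hat G-G\|>\tau)\le LWK^4/(\tau^2N). \tag{6}$$

The variance $b''$ is positive everywhere. Indeed, the laws in (1) have the same null sets, so if one were a point mass all would be, contrary to C2. Thus $b''$ has a minimum $b_*>0$ on the interval $|\theta|\le K(\|\beta_0\|+1)$. This interval contains $\mathbf x_t^T\beta$ whenever $\|\mathbf x_t\|\le K$ and $\beta\in\mathcal B$. Discarding the other units from $J(\beta)$ gives $J(\beta)\succeq b_*\hat G$. So on $A$,

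$$m\mathbf I\preceq J(\beta)\preceq\Lambda\mathbf I\quad\text{for all }\beta\in\mathcal B,\qquad m=b_*\tau,\quad\Lambda=WBM . \tag{7}$$

The upper bound uses only $Z_t\le W$ and $b''\le B$.

**Step 3: the maximization.** Let $\hat\beta_n$ maximize the continuous function $Q_n$ over $\mathcal B$, with ties broken in any measurable way. Put $u=\hat\beta_n-\beta_0$.

On $\mathcal B$ we have $|\beta_j|\ge\rho>a\lambda$ for $j\le s$, so by (3) the first $s$ penalty terms are constant there. The other terms are non-negative and vanish at $\beta_0$. Hence $Q_n(\hat\beta_n)\ge Q_n(\beta_0)$ implies $\ell(\hat\beta_n)\ge\ell(\beta_0)$. On $A$, Taylor's theorem and (7) give

$$0\le\ell(\hat\beta_n)-\ell(\beta_0)\le\|S\|\,\|u\|-\tfrac m2\|u\|^2 .$$

Together with the upper bound in (7), this yields

$$\|u\|\le\frac2m\|S\|,\qquad\|\nabla\ell(\hat\beta_n)\|\le\|S\|+\Lambda\|u\|\le\Big(1+\frac{2\Lambda}m\Big)\|S\| . \tag{8}$$

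Since $N\ge n$, (5), (6) and (8) show that $\|u\|=O_p(n^{-1/2})$.

Now put $\kappa=1+2(1+\Lambda)/m$ and $A'=A\cap\{\kappa\|S\|<\lambda\}$. By (5) and (6),

$$P(A')\ge1-O\{1/(n\lambda^2)\}\to1 .$$

On $A'$, both $\|u\|$ and $\|\nabla\ell(\hat\beta_n)\|$ are less than $\lambda$, by (8). As $\lambda<\rho$, the point $\hat\beta_n$ is interior to $\mathcal B$, so it is a local maximizer of $Q_n$.

Finally, suppose that on $A'$ the $j$th coordinate of $\hat\beta_n$ is non-zero for some $j>s$. Its absolute value is then in $(0,\lambda)$, where the penalty has slope $\lambda$. The first-order condition in that coordinate gives $|\partial_j\ell(\hat\beta_n)|=\lambda$, which contradicts $\|\nabla\ell(\hat\beta_n)\|<\lambda$. Hence $\hat\beta_{n2}=0$ on $A'$. ∎

### 4.3 Proof of Corollary 1

Work on $A'$. Step 3 shows that every maximizer of $Q_n$ over $\mathcal B$ is interior and has the form $(\hat\beta_{n1},0)$. The penalty is locally constant in the first $s$ coordinates, so $\hat\beta_{n1}$ is a stationary point of $\ell(\cdot,0)$. That function is concave, and by (7) it is strictly concave near $\hat\beta_{n1}$. Thus $\hat\beta_{n1}$ is its unique maximizer, and the maximizer of $Q_n$ over $\mathcal B$ is unique too.

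It remains to exclude points outside $\mathcal B$. On $A'$ we have $\|S\|<m\lambda/2<m\rho/4$. By (7),

$$\ell(\beta)-\ell(\beta_0)\le\|S\|\rho-m\rho^2/2\le-m\rho^2/4$$

on the boundary of $\mathcal B$. By concavity along rays from $\beta_0$, the bound $-m\rho^2/4$ also holds outside $\mathcal B$. The penalty at $\beta_0$ is $s(a+1)\lambda^2/2$, which is less than $m\rho^2/4$ for large $r$. Hence $Q_n(\beta)<Q_n(\beta_0)$ outside $\mathcal B$. ∎

## 5. CONCLUDING REMARKS

The consistency theorem of XCM has been reduced to two applications of one variance inequality, followed by a maximization over a fixed ball. Uniformity in $\beta$ comes from the pointwise inequality $J(\beta)\succeq b_*\hat G$. This is why the proof can do without their law of large numbers, condition C3, and any control of a Hessian remainder.

Design variances add over independently sampled strata. The same proof therefore covers stratified versions of the design, provided the cluster sizes are uniformly bounded and the first-stage fractions are bounded away from zero.

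We have kept the other restrictions of the original theorem. The dimension is fixed, the variance function is bounded, and $\lambda$ is a non-random sequence. Choosing $\lambda$ from the survey data requires a separate argument.

## REFERENCES

Chen, J. and Rao, J.N.K. (2007). "Asymptotic normality under two-phase sampling designs". *Statistica Sinica*, **17**, 1047-1064.

Dumitrescu, L., Qian, W. and Rao, J.N.K. (2021). "Variable selection for longitudinal survey data". arXiv:2105.00504.

Fan, J. and Li, R. (2001). "Variable selection via nonconcave penalized likelihood and its oracle properties". *J. Amer. Statist. Assoc.*, **96**, 1348-1360.

Fan, J. and Lv, J. (2011). "Nonconcave penalized likelihood with NP-dimensionality". *IEEE Trans. Inform. Theory*, **57**, 5467-5484.

Fan, J., Xue, L. and Zou, H. (2014). "Strong oracle optimality of folded concave penalized estimation". *Ann. Statist.*, **42**, 819-849.

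Gauss, J. and Nagler, T. (2024, revised 2026). "Asymptotics for estimating a diverging number of parameters, with and without sparsity". arXiv:2411.17395.

Kim, Y., Choi, H. and Oh, H.-S. (2008). "Smoothly clipped absolute deviation on high dimensions". *J. Amer. Statist. Assoc.*, **103**, 1665-1673.

Kwon, S. and Kim, Y. (2012). "Large sample properties of the SCAD-penalized maximum likelihood estimation on high dimensions". *Statistica Sinica*, **22**, 629-653.

Loh, P.-L. and Wainwright, M.J. (2015). "Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima". *J. Mach. Learn. Res.*, **16**, 559-616.

Negahban, S.N., Ravikumar, P., Wainwright, M.J. and Yu, B. (2012). "A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers". *Statist. Sci.*, **27**, 538-557.

Xu, C. (2012). *Applications of Penalized Likelihood Methods for Feature Selection in Statistical Modeling*. Ph.D. thesis, University of British Columbia.

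Xu, C., Chen, J. and Mantel, H. (undated). "Smoothly clipped absolute deviation in analysis of survey data". Cited as XCM.

Xu, C., Chen, J. and Mantel, H. (2013). "Pseudo-likelihood-based Bayesian information criterion for variable selection in survey data". *Survey Methodology*, **39**, 303-322.
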